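\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\pit}{pit}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Learnability of Regression Models under the\\ Mean Absolute Percentage Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the classes of regression models that can be learned under the
Mean Absolute Percentage Error (MAPE) when the target has no known lower bound,
and only its ratio to some unknown model of the class has bounded moments. We
show that a class is learnable if and only if two combinatorial dimensions are
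finite. For classes of finite VC-dimension, Empirical Risk Minimization with a
data driven truncation succeeds whenever any algorithm does. We deduce a sharp
threshold: positive linear models in $d$ variables are learnable on every
domain if and only if the moment assumed on the multiplicative noise has order
at least $(d-1)/2$.
\end{abstract}

\section{Introduction}
We consider a random pair $(X,Y)$ with values in $\X\times(0,\infty)$, and we
want to predict $Y$ from $X$ with a small relative error. The MAPE of a
prediction $t$ and the risk of a model $g$ are
\[
l(t,y)=\frac{|t-y|}{y},\qquad L(g)=\E\,l(g(X),Y).
\]
De Myttenaere, Golden, Le Grand and Rossi \cite{mape15,mape16} proved that
Empirical Risk Minimization (ERM) is consistent for this risk when
$Y\geq\lambda>0$, using classes that are bounded by some $B$ and have a finite
Vapnik-Chervonenkis dimension (VC-dim). Their bounds depend on $B/\lambda$,
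although the MAPE is most useful when targets span many orders of magnitude.
They asked whether a truncated estimator can remove $\lambda$, in the way
truncation removes the upper bound on $Y$ in least squares regression
\cite[Theorem 10.3]{gkkw}.

Behind this question lies a more basic one: which classes can be learned under
the MAPE from a number of examples that does not depend on the range of the
target? We answer it for arbitrary classes. The distribution of $X$ is
unrestricted, and we only assume bounds on $\E(g^*(X)/Y)^2$ and
$\E(Y/g^*(X))^p$ for some unknown $g^*$ in the class. There turn out to be
exactly two obstacles to learning (Theorem \ref{th:main}). One is a relative
form of fat-shattering. The other is a family of models that resemble a common
model, except that each drops far below it at one point. If the VC-dim is
finite, only the second obstacle remains, and in its absence a truncated ERM
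learns the class (Theorem \ref{th:erm}). This settles the finite sample form of
the question of \cite{mape15} under such moment conditions. For positive linear
models on a ball of $\R^d$, learning is possible exactly when $p\geq(d-1)/2$
(Theorem \ref{th:linear}). With second moments, it is therefore possible in
dimension five and impossible in dimension six.

Known characterizations do not cover this problem. Fat-shattering governs noisy
regression with bounded models and targets \cite{abch,blw}. Noise free
regression is treated in \cite{attias} for bounded losses, and its consistency
in \cite{chk} for unbounded metric losses. The MAPE is neither bounded nor
comparable to a metric: an underestimate costs at most one, while an
overestimate can cost arbitrarily much. Other work on relative errors concerns
parametric asymptotics \cite{lare} or properties of the losses \cite{ratio}.
The closest ideas come from noise free classification, namely learning with one
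sided error \cite{natarajan}, selective classification \cite{elyaniv} and the
star number \cite{star,refined}. Our second obstacle is a real valued, averaged
relative of the star number.

Section \ref{sec:setting} defines learnability. Section \ref{sec:practical}
describes the estimator and the typical way in which learning fails. Section
\ref{sec:theory} contains the theorems and their proofs.

\section{General setting}\label{sec:setting}
Let $G$ be a nonempty class of measurable functions from $\X$ to $(0,\infty)$
and let $L^*_G=\inf_{g\in G}L(g)$. The training set
$D=(X_i,Y_i)_{1\leq i\leq N}$ consists of independent copies of $(X,Y)$. An
algorithm maps $D$ to a real function $\widehat g$. It may be randomized, and
$\widehat g$ need not belong to $G$.\footnote{As is customary for arbitrary
classes, we assume that the infima over $G$ and the learning rules used below
are measurable. This holds for instance if $G$ is countable.}

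We fix $p>0$ throughout and set $b=\min(p,2)$. For $K\geq1$ and $r>0$, let
\[
\psi_K(r)=(r/K)^2+(Kr)^{-p}.
\]
For $T\geq1$ and $s\in[1/T,T]$, we have
\begin{equation}\label{eq:psi}
\psi_{TK}(r)\leq T^{-b}\psi_K(r),\qquad \psi_{TK}(rs)\leq\psi_K(r).
\end{equation}
We denote by $\PP_K$ the set of distributions of $(X,Y)$ for which some
$g^*\in G$ satisfies $\E\,\psi_K(R)\leq1$, where $R=g^*(X)/Y$. The noise $R$
may depend on $X$ in any way, and $g^*$ need not be optimal. For such a
distribution and $T\geq1$,
\begin{equation}\label{eq:tails}
\E R^2\leq K^2,\qquad L(g^*)\leq1+K,\qquad
P\{R\notin[1/(TK),TK]\}\leq T^{-b}.
\end{equation}

An algorithm is a \emph{$(K,\epsilon,\delta)$-learner} if, for every
distribution in $\PP_K$, it achieves $L(\widehat g)\leq L^*_G+\epsilon$ with
probability at least $1-\delta$. The class $G$ is \emph{learnable} if for all
$K\geq1$ and $\epsilon,\delta\in(0,1)$ there is a $(K,\epsilon,\delta)$-learner
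using some finite number $N$ of examples.

The first term of $\psi_K$ bounds the variance of the loss of $g^*$. The second
one cannot be dropped, even for the class of positive constants. A tiny
constant would then serve as $g^*$ for any target bounded away from zero. But
$N$ examples cannot distinguish $Y=1$ from a target that equals $N^{-4}$ with
probability $N^{-2}$ and $1$ otherwise. In the second case a prediction close
to $1$ has a risk of order $N^2$, while $L^*_G\leq1$.

\section{Practical issues}\label{sec:practical}
\subsection{Optimization}
We replace the constant $\lambda$ by a function learned from the data. Given
parameters $K_1$ and $A$, let
\begin{equation}\label{eq:cap}
\begin{gathered}
G(D)=\Big\{g\in G\ \Big|\ \frac1N\sum_{i=1}^N\psi_{K_1}\big(g(X_i)/Y_i\big)<1\Big\},\\
\widehat\lambda(x)=\inf_{g\in G(D)}g(x),\qquad u(x)=A\,\widehat\lambda(x),
\end{gathered}
\end{equation}
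with $\widehat\lambda=0$ if $G(D)$ is empty. We then fit a model $\widehat g$
by ERM and predict $\min(\widehat g(x),u(x))$.

For linear models, ERM is the weighted median regression of \cite{mape15} with
a positivity constraint. As $\psi_{K_1}$ is convex, computing
$\widehat\lambda(x)$ is also a convex problem, with $d+1$ variables.

\subsection{An example of typical failure}
Suppose that $X$ is uniform on the unit sphere of $\R^d$ and that all observed
targets equal $1$. For a unit vector $z$ and a tiny $\tau>0$, the model
$g_z(x)=1+\tau-\langle z,x\rangle$ nearly vanishes at $z$. When $2p<d-1$, the
moments $\E\,g_z(X)^2$ and $\E\,g_z(X)^{-p}$ stay bounded as $\tau\to0$. Every
$g_z$ is then a plausible $g^*$, so any point $z$ may carry a rare and very
small target that the sample has missed. Predicting about $1$ at $z$ may be
disastrous, and predicting about $0$ everywhere is useless.

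The next section shows that this is the only obstacle besides shattering.
Table \ref{tab} lists the consequences for some common classes.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
Positive models of the following type & Learnable\\\hline
Linear, on a Euclidean ball of $\R^d$ & if and only if $p\geq(d-1)/2$\\
Linear, on a polytope & for every $p$\\
Log-linear, on any subset of $\R^d$ & for every $p$\\
Trees with three leaves, on $[0,1]$ & for no $p$\\
Networks with three ReLU units, on $[0,1]$ & for no $p$\\
Unit ball of a Gaussian kernel space, on $[0,1]$ & for no $p$\\\hline
\end{tabular}
\caption{Learnability under the MAPE. The last three classes cannot be learned
even from noise free data.}\label{tab}
\end{table}

\section{Theoretical issues}\label{sec:theory}
\subsection{Two dimensions}
A \emph{$K$-pit system} of size $h\geq2$ consists of points $x_1,\ldots,x_h$,
not necessarily distinct, and of models $g_0,g_1,\ldots,g_h\in G$, such that
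the ratios $a_{ij}=g_i(x_j)/g_0(x_j)$, $1\leq i,j\leq h$, satisfy
\begin{equation}\label{eq:pit}
a_{ii}\leq\frac1h\quad\text{for all }i,\qquad
\frac1{h(h-1)}\sum_{i\neq j}\psi_K(a_{ij})\leq1.
\end{equation}
The \emph{pit number} $\pit_K(G)$ is the supremum of these sizes, or $1$ if
there is no such system. An index $i$ is \emph{regular} if
$\sum_{j:j\neq i}\psi_K(a_{ij})\leq2(h-1)$. At least half of the indices are
regular.

The \emph{relative fat-shattering dimension} $\fat_K(G)$ is the supremum of the
integers $m\geq0$ for which there are points $x_1,\ldots,x_m$, reals
$r_1,\ldots,r_m$, a model $g_0\in G$ and models $f_\theta\in G$,
$\theta\in\{0,1\}^m$, with
\begin{equation}\label{eq:fat}
\frac{f_\theta(x_i)}{g_0(x_i)}\leq r_i\ \text{ if }\theta_i=0,\qquad
r_i+\frac1K\leq\frac{f_\theta(x_i)}{g_0(x_i)}\leq K\ \text{ if }\theta_i=1.
\end{equation}
Such points are necessarily distinct.

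\begin{theorem}\label{th:main}
A class $G$ is learnable if and only if $\pit_K(G)$ and $\fat_K(G)$ are finite
for every $K\geq1$.
\end{theorem}

Necessity is proved in Section \ref{sec:lower}, and sufficiency in Sections
\ref{sec:cap} and \ref{sec:general}.

\subsection{Lower bounds}\label{sec:lower}
Let $K'=2^{1/b}K$, so that $\psi_{K'}\leq\psi_K/2$ and $\psi_{K'}(1)\leq1$.

\begin{lemma}\label{lem:pit}
A $(K',\frac18,\frac18)$-learner that uses $N\geq1$ examples satisfies
$\pit_K(G)\leq16(K'+3)N$.
\end{lemma}

\begin{proof}
Suppose that there is a $K$-pit system of size $h\geq16(K'+3)N$, and let
$\alpha=1/(8N)$. Let $P_0$ be the distribution of $(x_j,g_0(x_j))$ for a
uniform index $j$. For a regular $i$, let $P_i$ produce $(x_i,g_i(x_i))$ with
probability $\alpha$, and otherwise $(x_j,g_0(x_j))$ for a uniform $j\neq i$.
All these distributions are in $\PP_{K'}$, with $g^*=g_0$ and $g^*=g_i$
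respectively.

Under $P_0$ we have $L^*_G=0$. With probability at least $7/8$ the risk of
$\widehat g$ is at most $1/8$, and then at most $h/4$ indices $j$ have
$\widehat g(x_j)<g_0(x_j)/2$. These make up at most half of the regular
indices. Hence, for some regular $i$, the event
$\widehat g(x_i)\geq g_0(x_i)/2$ has probability at least $7/16$.

The total variation distance between $P_0$ and $P_i$ is at most
$\max(\alpha,1/h)=\alpha$. Under $P_i$, the same event thus has probability at
least $7/16-N\alpha>1/8$. On this event the risk under $P_i$ is at least
$\alpha(h/2-1)>K'+2$, whereas $L^*_G\leq K'+1$. This is a contradiction.
\end{proof}

We call a pit system \emph{exact} if $a_{ij}=1$ for $i\neq j$. It is then a
$K$-pit system for $K=2^{1/b}$, and the distributions in the proof above are
noise free. Trees with three leaves and networks with three ReLU units have
exact systems of all sizes: take $g_0=1$, and let $g_i$ dip to $1/h$ in a small
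interval around $x_i$. These classes are not learnable, despite their finite
VC-dim.

The second lower bound adapts the usual fat-shattering argument \cite{blw}.

\begin{lemma}\label{lem:fat}
A $(4K',\frac1{10K^2},\frac1{40K^4})$-learner that uses $N$ examples satisfies
$\fat_K(G)\leq5K^2N$.
\end{lemma}

\begin{proof}
Consider $m\geq1$ points as in \eqref{eq:fat}. Let $y_0=1/(4K)$, $y_1=K$ and
$\sigma=y_0+y_1$. Draw the $\theta_i$ independently, with
$P\{\theta_i=k\}=y_k/\sigma$. Given $\theta$, let $(X,Y)$ be uniform on the
pairs $(x_i,y_{\theta_i}g_0(x_i))$. By \eqref{eq:psi}, this distribution is in
$\PP_{4K'}$, with $g^*=g_0$.

Clipping $v_i=\widehat g(x_i)/g_0(x_i)$ to $[y_0,y_1]$ can only reduce the
loss. We do so, which bounds the loss by $4K^2$. If $x_i$ is not in the sample,
$v_i$ is independent of $\theta_i$, and the mean loss at $x_i$ given $v_i$ is
\[
\frac{|v_i-y_0|+|v_i-y_1|}{\sigma}\geq\frac{y_1-y_0}{\sigma}.
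\]
The mean loss of $f_\theta$ at $x_i$ is at most
$\big((r_i+y_0)+(y_1-r_i-1/K)\big)/\sigma$. As the sample contains at most $N$
of the points,
\[
\E\big(L(\widehat g)-L(f_\theta)\big)\geq\frac{1/K-2y_0}{\sigma}-\frac Nm
\geq\frac2{5K^2}-\frac Nm.
\]
The guarantee of the learner bounds the left hand side by
$\frac1{10K^2}+\frac{4K^2}{40K^4}=\frac1{5K^2}$. Hence $m\leq5K^2N$.
\end{proof}

\subsection{Truncation level}\label{sec:cap}
The function $u$ of \eqref{eq:cap} has to exceed most targets. It must also
stay below a multiple of $g^*$ \emph{everywhere}, because an exceptional set of
any positive probability could ruin the risk. Given $K$, $\epsilon$ and
$\delta$, we set
\begin{gather*}
\eta=\epsilon\delta/5,\qquad T=\eta^{-1/b},\qquad K_1=TK,\qquad K_2=TK_1^2,\\
H=\pit_{K_2}(G)+1,\qquad A=HK_1,\qquad W=A^2K^2/\epsilon.
\end{gather*}

\begin{lemma}\label{lem:cap}
Assume that $H<\infty$ and $N\geq H/\eta$. For every distribution in $\PP_K$,
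with probability at least $1-\delta$ over $D$,
\begin{equation}\label{eq:good}
u\leq Ag^*\text{ on }\X\qquad\text{and}\qquad P\{u(X)<Y\mid D\}\leq\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $\E\,\psi_{K_1}(R)\leq\eta$. Thus $g^*\in G(D)$ with
probability at least $1-\eta$, and then $u\leq Ag^*$.

For the second property we use a leave-one-out argument. Let
$(X_{N+1},Y_{N+1})=(X,Y)$, let $R_i=g^*(X_i)/Y_i$, and let $D_{-i}$ consist of
the $N$ examples other than the $i$-th. Let $I$ be the set of indices
$i\leq N+1$ such that $R_i\in[1/K_1,K_1]$ and some $g_i\in G(D_{-i})$ satisfies
$g_i(X_i)<g^*(X_i)/H$. For $i\in I$, the two inequalities of \eqref{eq:psi}
give
\[
\sum_{j\in I\setminus\{i\}}\psi_{K_2}\Big(\frac{g_i(X_j)}{g^*(X_j)}\Big)
\leq\eta\sum_{j\in I\setminus\{i\}}\psi_{K_1}\Big(\frac{g_i(X_j)}{Y_j}\Big)
\leq\eta N.
\]
Suppose that $|I|\geq\eta N+1$. Then $|I|\geq H$, and the mean of
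$\psi_{K_2}(g_i(X_j)/g^*(X_j))$ over the ordered pairs of distinct elements of
$I$ is at most $1$. A uniformly random subset of $I$ of size $H$ has the same
mean in expectation. Some subset therefore forms a $K_2$-pit system of size
$H$, with $g_0=g^*$, which contradicts the definition of $H$.

Hence $|I|<\eta N+1\leq2\eta N$, and $P\{N+1\in I\}\leq2\eta$ by
exchangeability. If $g^*\in G(D)$, $R_{N+1}\in[1/K_1,K_1]$ and $N+1\notin I$,
then $\widehat\lambda(X)\geq g^*(X)/H\geq Y/A$. With \eqref{eq:tails}, this
gives $P\{u(X)<Y\}\leq4\eta$. By Markov's inequality, \eqref{eq:good} fails
with probability at most $\eta+4\eta/\epsilon\leq\delta$.
\end{proof}

Fix $u$ satisfying \eqref{eq:good}, and let $\mathcal{E}$ be the event
$\{1\leq u(X)/Y\leq W\}$. Let $f$ be any function with $0\leq f\leq u$. Its
loss is at most $1$ when $u(X)<Y$. When $u(X)/Y>W$, its loss is at most
$u(X)/Y\leq A^2R^2/W$. Therefore
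\begin{equation}\label{eq:reduce}
L(f)\leq\E\big(l(f(X),Y)\,\I_{\mathcal{E}}\big)+2\epsilon.
\end{equation}

\subsection{Classes of finite VC-dimension}
As in \cite{mape15}, let $V$ be the VC-dim of the sets
$\{(x,y,t)\mid t\leq l(g(x),y)\}$, $g\in G$. Such a set is the union of
$\{g(x)\geq y(1+t)\}$ and $\{g(x)\leq y(1-t)\}$. Thus $V$ is finite when $G$ or
$\log G$ lies in a vector space of finite dimension.

\begin{theorem}\label{th:erm}
If $V<\infty$, then $G$ is learnable if and only if all its pit numbers are
finite. In that case the following holds for every distribution in $\PP_K$, as
soon as $N$ exceeds a polynomial in $V$, $H$, $K$, $1/\epsilon$ and $1/\delta$.
\begin{enumerate}
\item Let $\widehat g$ minimize $\frac1N\sum_i\min(l(g(X_i),Y_i),W)$ over $G$,
up to $\epsilon$. Then $L(\min(\widehat g,u))\leq L^*_G+5\epsilon$ with
probability at least $1-2\delta$.
\item Let $\widehat g$ minimize the empirical MAPE over $G$, up to $\epsilon$.
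For each $g\in G$ with $\E(g(X)/Y)^2\leq K^2$, we have
$L(\min(\widehat g,u))\leq L(g)+5\epsilon$ with probability at least
$1-3\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{lem:pit}. For sufficiency, let
$L_W(g)=\E\min(l(g(X),Y),W)$. On $\mathcal{E}$, truncating $g$ at $u$ does not
increase the loss and makes it at most $W$. When \eqref{eq:good} holds,
\eqref{eq:reduce} thus gives
\[
L(\min(g,u))\leq L_W(g)+2\epsilon\quad\text{for all }g\in G.
\]
Capping the loss at $W$ does not increase $V$. By Theorems 9.1 and 9.4 of
\cite{gkkw}, the probability that $L_W$ differs from its empirical version by
more than $\epsilon$ somewhere on $G$ is at most
\[
24\Big(\frac{16eW}{\epsilon}\log\frac{24eW}{\epsilon}\Big)^{\max(V,2)}
e^{-N\epsilon^2/(128W^2)}.
\]
This is below $\delta$ for a polynomial $N$. In the first case we obtain
$L_W(\widehat g)\leq L^*_G+3\epsilon$. In the second case, $L_W(\widehat g)$ is
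at most $2\epsilon$ plus the empirical MAPE of $g$. By Chebyshev's inequality,
the latter is at most $L(g)+\epsilon$ with probability at least $1-\delta$ when
$N\geq(K^2+1)/(\delta\epsilon^2)$.
\end{proof}

\subsection{Arbitrary classes}\label{sec:general}
The dimension $\fat_K$ gives no control on a model where it is very large, so
we cannot rely on a uniform law of large numbers. We use partial classifiers
instead, that is, maps $c$ from a set $\Omega$ to $\{0,1,*\}$. A class of such
maps shatters a finite set if it realizes every $\{0,1\}$-valued pattern on it,
and this defines its VC-dim. For a distribution $Q$ of a pair
$(\omega,\xi)\in\Omega\times\{0,1\}$, let $\err(c)=Q\{c(\omega)\neq\xi\}$, so
that $*$ always counts as an error.

We use the agnostic learning theorem of Alon, Hanneke, Holzman and Moran
\cite{partial}; see also Long \cite{long}. \emph{If a class $\mathcal{C}$ of
partial classifiers has finite VC-dim, then for all $\epsilon',\delta>0$ some
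algorithm returns, for every $Q$, a classifier $\widehat c:\Omega\to\{0,1\}$
such that $\err(\widehat c)\leq\inf_{c\in\mathcal{C}}\err(c)+\epsilon'$ with
probability at least $1-\delta$. Its sample size depends only on $\epsilon'$,
$\delta$ and a bound on the VC-dim.} Our reduction to this theorem uses two
standard devices, thresholding \cite{quanting} and rejection sampling
\cite{costing}.

\begin{proof}[Proof of Theorem \ref{th:main}]
Necessity is given by Lemmas \ref{lem:pit} and \ref{lem:fat}. For sufficiency,
we compute $u$ from a first sample, assume \eqref{eq:good}, and work with a
second, independent sample. Choose an integer $J\geq3W/\epsilon$, and
$M\geq WK$ so large that
\begin{equation}\label{eq:M}
(2+K)/M+(WK/M)^b\leq\epsilon/W.
\end{equation}

\emph{The partial classifiers.} Let $\Omega$ consist of an extra point $\circ$
and of the pairs $(x,j)$ with $u(x)>0$ and $j\in\{1,\ldots,J\}$. We say that
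$(g,g')\in G^2$ is active at $x$ if
\[
g(x)\leq Mu(x)\qquad\text{and}\qquad 1/M\leq g'(x)/u(x)\leq M.
\]
We set $c_{g,g'}(\circ)=0$ and
\[
c_{g,g'}(x,j)=\begin{cases}
1&\text{if $(g,g')$ is active at $x$ and }g(x)/u(x)\geq j/J,\\
0&\text{if $(g,g')$ is active at $x$ and }g(x)/u(x)\leq(j-1)/J,\\
*&\text{otherwise.}
\end{cases}
\]
Suppose that these classifiers shatter $(x_1,j),\ldots,(x_m,j)$. Let $g_0$ be
the second component of one of the pairs used. Then $u/g_0\in[1/M,M]$ at every
$x_i$. The first components of the pairs therefore satisfy \eqref{eq:fat}, with
$JM^2$ in place of $K$ and with $r_i=(j-1)u(x_i)/(Jg_0(x_i))$. So the VC-dim of
the class is at most $J\fat_{JM^2}(G)$, whatever $u$ is.

\emph{The examples.} Given $(X,Y)$, draw $j$ uniformly. With probability
$\I_{\mathcal{E}}\,u(X)/(WY)$, output the point $(X,j)$ with label
$\xi_j=\I_{Y/u(X)\geq j/J}$. Otherwise output $\circ$ with label $0$. This
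defines $Q$. Let $e_c$ be the proportion of indices $j$ such that
$c(X,j)\neq\xi_j$. Then
\begin{equation}\label{eq:err}
W\err(c)\geq\E\Big(\I_{\mathcal{E}}\frac{u(X)}{Y}e_c\Big),
\quad\text{with equality if }c(\circ)=0.
\end{equation}
We learn $\widehat c$ with $\epsilon'=\epsilon/W$ and predict
\[
\widehat f(x)=\frac{u(x)}J\sum_{j=1}^J\widehat c(x,j),
\]
with $\widehat f(x)=0$ if $u(x)=0$. On $\mathcal{E}$, the mean of the $\xi_j$
is within $1/J$ of $Y/u(X)$, so that
$|\widehat f(X)-Y|/u(X)\leq e_{\widehat c}+1/J$. By \eqref{eq:reduce} and
\eqref{eq:err},
\begin{equation}\label{eq:output}
L(\widehat f)\leq W\err(\widehat c)+W/J+2\epsilon.
\end{equation}

\emph{The best classifier.} Take $g\in G$ with
$L(g)\leq\min(L^*_G+\epsilon,1+K)$, and let $c=c_{g,g^*}$. If $(g,g^*)$ is
active at $X$, then $c(X,j)=*$ for at most one $j$. Every other error requires
$j/J$ to lie between $g(X)/u(X)$ and $Y/u(X)$. Hence
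$e_c\leq|g(X)-Y|/u(X)+2/J$.

If $\mathcal{E}$ holds and $(g,g^*)$ is not active at $X$, then $g(X)/Y>M$ or
$R\notin[W/M,M]$. As $\E(g(X)/Y)\leq2+K$, this has probability at most
$\epsilon/W$ by \eqref{eq:tails} and \eqref{eq:M}. The equality case of
\eqref{eq:err} gives
\[
W\err(c)\leq L(g)+2W/J+\epsilon.
\]
With \eqref{eq:output}, we conclude that $L(\widehat f)\leq L^*_G+6\epsilon$
with probability at least $1-2\delta$ over the two samples. Their sizes do not
depend on the distribution.
\end{proof}

\subsection{Linear models}
To bound a pit number, we keep only the regular indices of a $K$-pit system of
size $h\geq4$ and renumber them $1,\ldots,m$, where $m\geq h/2$. From now on,
$c$ and $C$ denote positive constants. They may change from line to line and
depend on $G$, $p$ and $K$, but not on the system. For every $i\leq m$, with
sums over $j\leq m$,
\begin{equation}\label{eq:rows}
a_{ii}\leq\frac1m,\qquad
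\sum_{j\neq i}\big(a_{ij}^2+a_{ij}^{-p}\big)\leq Cm,\qquad
c\leq s_i:=\frac1m\sum_ja_{ij}\leq C.
\end{equation}
The third property follows from the first two by Jensen's inequality. To prove
that $\pit_K(G)<\infty$, it suffices to show that \eqref{eq:rows} forces $m$ to
be bounded.

\begin{theorem}\label{th:linear}
Let $G$ be the class of affine functions that are positive on
$\X\subset\R^d$. If $p\geq(d-1)/2$, then $G$ is learnable, whatever $\X$ is. If
$p<(d-1)/2$ and $\X$ is the closed unit ball, then $G$ is not learnable.
\end{theorem}

\begin{proof}
By Theorem \ref{th:erm}, we only have to study the pit numbers.

\emph{The ball.} Let $d\geq2$, and let $x_1,\ldots,x_h$ be a maximal
$\rho$-separated subset of the unit sphere. Comparing areas, $h$ is of order
$\rho^{1-d}$, and for $r\geq\rho$ at most $Chr^{d-1}$ of these points are
within distance $r$ of a given one. Let $g_0=1$ and
$g_i(x)=1+1/h-\langle x_i,x\rangle$. Then $a_{ii}=1/h$ and
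$|x_i-x_j|^2/2\leq a_{ij}\leq3$. Grouping the distances dyadically,
\begin{equation}\label{eq:sphere}
\frac1{h-1}\sum_{j\neq i}a_{ij}^{-p}\leq
C\sum_{k\geq0,\ 2^k\rho\leq2}(2^k\rho)^{d-1-2p},
\end{equation}
where $C$ depends only on $d$ and $p$. If $2p<d-1$, this stays bounded as
$\rho\to0$. Hence $\pit_K(G)=\infty$ for some $K$.

Now let $\X$ be arbitrary and $2p\geq d-1$. Suppose that \eqref{eq:rows} holds
for arbitrarily large $m$. We show that, up to constants, small ratios are then
at least as frequent as they are on the sphere.

\emph{Normalization.} Let $A_{ij}=a_{ij}/s_i$. Each row of this positive matrix
has mean $1$, and we have $A_{ii}\leq C/m$ and
$\sum_{j\neq i}A_{ij}^{-p}\leq Cm$. As $g$ ranges over all affine functions,
the vectors $(g(x_j)/g_0(x_j))_{j\leq m}$ form a space of dimension at most
$d+1$ that contains the constants. Its vectors of zero mean form a space of
dimension $k\leq d$. By John's theorem, every norm in dimension $k$ is within a
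factor $\sqrt k$ of a Euclidean norm. We can thus write these vectors as
$(\langle\theta,z_j\rangle)_{j\leq m}$, $\theta\in\R^k$, with fixed
$z_j\in\R^k$ such that
\[
|\theta|\leq\frac1m\sum_j|\langle\theta,z_j\rangle|\leq\sqrt k\,|\theta|.
\]
In particular $A_{ij}=1-\langle\theta_i,z_j\rangle$ with $|\theta_i|\leq2$.
Summing the upper bound over a coordinate basis gives
$\frac1m\sum_j|z_j|\leq d^{3/2}$. So the set $S$ of indices with
$|z_j|\leq2d^{3/2}$ has at least $m/2$ elements.

For large $m$ we have $\langle\theta_i,z_i\rangle\geq1/2$, and hence
$|\theta_i|\geq c$ for $i\in S$. Let $n_i=\theta_i/|\theta_i|$. There is
$\tau=C/m$ such that, for $i,j\in S$,
\begin{equation}\label{eq:normal}
A_{ii}\leq\tau,\qquad
\langle n_i,z_i-z_j\rangle=\frac{A_{ij}-A_{ii}}{|\theta_i|}\geq-\tau.
\end{equation}

\emph{Covering.} We regard $\R^k$ as a subspace of $\R^d$. Let $Z$ be the
convex hull of the $z_j$, $j\in S$, and let $Z_r$ be the set of points within
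distance $r$ of $Z$. By \eqref{eq:normal}, $n_i$ is almost an outer normal to
$Z$ at $z_i$. We move each point along this normal, as Dudley \cite{dudley} and
Bronshteyn and Ivanov \cite{bi} do to approximate convex bodies. The distance
from $w_i=z_i+n_i$ to $Z$ is between $1-\tau$ and $1$.

Let $\sqrt\tau\leq\rho\leq1/4$. The balls of radius $\rho/2$ around the $w_i$
lie in $Z_{1+\rho}\setminus Z_{1-2\rho}$. This shell has volume at most
$C\rho$, because $Z$ has bounded diameter and $Z_{1+\rho}$ is contained in the
dilation of $Z_{1-2\rho}$ with ratio $(1+\rho)/(1-2\rho)$ about a point of $Z$.
A maximal $\rho$-separated subset of the $w_i$ thus has at most $C\rho^{1-d}$
elements. We can therefore split $S$ into at most $C\rho^{1-d}$ cells, in each
of which $|w_i-w_j|\leq2\rho$. By the Cauchy-Schwarz inequality, at least
$cm^2\rho^{d-1}-m$ ordered pairs of distinct indices share a cell.

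\emph{Small ratios.} For such a pair, the inequality
$|v+v'|^2\geq4\langle v,v'\rangle$ and \eqref{eq:normal} give
\[
\rho^2\geq\langle n_i-n_j,z_i-z_j\rangle\geq
\frac{A_{ij}-A_{ii}}{|\theta_i|}-\tau.
\]
Hence $A_{ij}\leq\tau+2(\rho^2+\tau)\leq5\rho^2$. Let $m^2\Phi(t)$ be the
number of pairs $i\neq j$ with $A_{ij}\leq t$. We have shown that
$\Phi(t)\geq ct^{(d-1)/2}-1/m$ for $5\tau\leq t\leq5/16$. On the other hand,
\[
p\int_0^\infty\Phi(t)\,t^{-p-1}dt=\frac1{m^2}\sum_{i\neq j}A_{ij}^{-p}\leq C.
\]
Fixing $t_0\in(0,5/16)$ and letting $m\to\infty$, we obtain
\[
\int_{t_0}^{5/16}t^{(d-1)/2-p-1}dt\leq C,
\]
with $C$ independent of $t_0$. Since $p\geq(d-1)/2$, the integral diverges as
$t_0\to0$. This is a contradiction.
\end{proof}

Learning is possible at the threshold, but it is expensive. When $2p=d-1$, the
right hand side of \eqref{eq:sphere} is of order $\log h$. On the ball,
$\log\pit_K(G)$ is thus at least of order $K^p$. By Lemma \ref{lem:pit}, every
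algorithm then needs a number of examples exponential in $K^p$.

The threshold comes from the curvature of the ball, and it disappears on a
polytope. There, every positive affine function can be written as
$\sum_vg(v)\phi_v(x)$, where $v$ ranges over the vertices and the
$\phi_v\geq0$ are fixed barycentric weights. The next result then applies.

\begin{proposition}
If all the models of $G$ are nonnegative combinations of $k$ fixed nonnegative
functions, then $G$ is learnable for every $p>0$.
\end{proposition}

\begin{proof}
As $V<\infty$, it suffices to bound $m$ in \eqref{eq:rows}. Write
$a_{ij}=\sum_q\beta_{iq}z_{jq}$, with at most $k$ terms and nonnegative
factors. After removing zero columns and rescaling, we can assume that
$\frac1m\sum_jz_{jq}=1$ for each $q$. Then $\sum_q\beta_{iq}=s_i\leq C$.

Some set $S$ of at least $2^{-k}m$ indices $i$ share the same set
$U=\{q\mid\beta_{iq}\geq m^{-1/2}\}$. For $j\in S$ and $q\in U$, we have
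$z_{jq}\leq a_{jj}/\beta_{jq}\leq m^{-1/2}$. By Markov's inequality, at least
half of the $j\in S$ also satisfy $\sum_qz_{jq}\leq k2^{k+1}$. For those $j$
and any $i\in S$, splitting the sum according to $U$ gives
$a_{ij}\leq Cm^{-1/2}$. Thus
$\sum_{j\neq i}a_{ij}^{-p}\geq c(2^{-k-1}m-1)m^{p/2}$, which contradicts
\eqref{eq:rows} for large $m$.
\end{proof}

\subsection{Kernel and log-linear models}
Let $F$ be a nonempty convex set of measurable real functions on $\X$ with
$F=-F$, for instance a vector space or a ball in a kernel space. We can obtain
positive models by keeping the positive elements of $F$ or by taking
exponentials. The two choices behave very differently. Both proofs use
determinants of almost maximal size, a classical device (see e.g.
\cite{maxvol}).

\begin{proposition}\label{prop:kernel}
If the set $G$ of positive elements of $F$ spans a space of infinite dimension,
then $G$ has exact pit systems of all sizes. It is therefore not learnable, for
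any $p$.
\end{proposition}

\begin{proof}
Take linearly independent $f_1,\ldots,f_h\in G$, with sum $f$, and let
$\phi=(f_1,\ldots,f_h)/f$. The function $|\det(\phi(x_1),\ldots,\phi(x_h))|$
has a finite and positive supremum $\Delta$. Choose points at which it exceeds
$(1-1/h)\Delta$. Let $e_i(x)$ be the determinant obtained by replacing $x_i$
with $x$, divided by the original determinant. Then $e_i(x_j)=\I_{i=j}$,
$(1-1/h)|e_i|<1$, and $fe_i$ is a linear combination of $f_1,\ldots,f_h$. For a
small $\gamma>0$, the positive functions $g_0=\gamma f$ and
$g_i=\gamma f\cdot(1-(1-1/h)e_i)$ belong to $F$. They form an exact system.
\end{proof}

This covers the unit ball of a Gaussian kernel space on an infinite subset of
$\R^d$, since the kernel sections are positive and linearly independent.

\begin{proposition}
Let $G=\{e^f\mid f\in F\}$. For every $p>0$, the pit numbers of $G$ are all
finite if and only if $F$ lies within a bounded uniform distance of a vector
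space of finite dimension. In particular, log-linear models are learnable for
every $p>0$.
\end{proposition}

\begin{proof}
Suppose that $F$ is within distance $B$ of a space of dimension $k$, and
consider \eqref{eq:rows} with $m\geq2k$. Let $\Pi$ be the orthogonal projection
of $\R^m$ onto the restriction of this space to $x_1,\ldots,x_m$. Its trace is
at most $k$, so $\Pi_{ii}\leq k/m$ for some $i$. There is a vector $v$ in the
range of $\Pi$ with $|v_j-\log a_{ij}|\leq2B$ for all $j$. As
$(\log r)^2\leq C(r^2+r^{-p})$, we have $\sum_{j\neq i}v_j^2\leq Cm$. From
$v_i^2\leq\Pi_{ii}|v|^2$ we deduce
\[
v_i^2\leq\frac{2k}m\sum_{j\neq i}v_j^2\leq C.
\]
But $v_i\leq2B-\log m$, so $m$ is bounded. The claim on log-linear models
follows by Theorem \ref{th:erm}.

Conversely, if the pit numbers are finite, there is some $h\geq2$ with no exact
system of size $h$. Let $t=h\log h$, and consider a finite submatrix of
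$(f(x))_{f\in F,\,x\in\X}$. Among its square submatrices $M$ of order
$k\leq h$, choose one that maximizes $t^{-k}|\det M|$. We allow $k=0$, with
determinant $1$, so that $M$ is invertible.

If $k=h$, Cramer's rule bounds the entries of $M^{-1}$ by $1/t$ in absolute
value. Writing $M=(f_q(x_j))$, the functions
$-(\log h)\sum_q(M^{-1})_{iq}f_q$ then belong to $F$. Their exponentials form
an exact system with $g_0=1$, which is excluded. Hence $k<h$. Each entry of the
Schur complement of $M$ is, up to sign, a minor of order $k+1$ divided by
$\det M$, so its absolute value is at most $t$. The finite submatrix is thus
within $t$, entry by entry, of a matrix of rank less than $h$.

The vanishing of a minor is a closed condition, and $[-t,t]^{F\times\X}$ is
compact in the product topology. The same approximation therefore holds for the
whole matrix, that is, $F$ is within distance $t$ of a space of dimension less
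than $h$.
\end{proof}

\section{Conclusion}
Under moment conditions on the multiplicative noise, learnability for the MAPE
is decided by two dimensions. One plays the usual role of fat-shattering. The
other, the pit number, takes the place of the ratio $B/\lambda$ of
\cite{mape15}. When it is finite, a lower bound on the scale of the target can
be learned from the data and used for truncation. When it is infinite, no
algorithm has a distribution free guarantee. This gives a reason to prefer
log-linear models, or nonnegative combinations of nonnegative features, when
targets may come close to zero. Our upper and lower bounds on the sample size
do not match, and the optimal rate for linear models above the threshold
$(d-1)/2$ remains an open question.

\end{document}
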